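# Does the Average Reported Level Bound the False Discovery Rate? A Square-Root Law for Post-Hoc Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Post-hoc conformal selection (PH-CS) lets a user choose a selection set after seeing the data, and attaches to it an estimate $\hat\alpha$ of its false discovery proportion (FDP). Its guarantee concerns $\mathbb E[\mathrm{FDP}/\hat\alpha]$. Through a Taylor expansion, this has been read as saying that the false discovery rate (FDR) is approximately at most $\mathbb E[\hat\alpha]$. We ask how much of this reading is true. For the Benjamini–Hochberg (BH) procedure with independent null p-values, run at an *arbitrary* data-dependent level and making $R$ discoveries, we prove that $\sqrt{\mathrm{FDR}}\le\sqrt{\pi_0\mathbb E[\hat\alpha]}+\sqrt{\mathbb E[1/R]}$, where $\pi_0$ is the fraction of nulls. Neither coefficient can be reduced. A law of the same form holds for conformal p-variables and e-variables, and it gives a corrected estimate whose mean bounds the FDR in finite samples. With $n$ calibration points and $m$ test points, a user who always selects something has FDR at most $\big(1+\sqrt{2+2(n+1)/m}\big)\mathbb E[\hat\alpha]$. As $n/m\to\infty$, the worst-case factor is asymptotic to $\frac12\sqrt{n/m}$ for e-variables and to $\sqrt{n/(2m)}$ for p-variables.

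**Index Terms**—Conformal selection, data-dependent level, false discovery rate, Benjamini–Hochberg procedure, correlation inequalities

## I. Introduction

### A. Motivation

Conformal selection (CS) [1] screens a batch of candidates by applying the BH procedure [2] to conformal p-variables, at a level fixed beforehand. Zhu and Simeone [3] remove this commitment. Their method, PH-CS, applies e-BH [4] to the conformal e-variables of [5] and lets the user maximize a utility of set size and estimated FDP. Its guarantee is

$$\mathbb E[\mathrm{FDP}/\hat\alpha]\le1. \tag{1}$$

They interpret (1) as an approximate form of

$$\mathrm{FDR}\le\mathbb E[\hat\alpha]. \tag{2}$$

Inequality (2) is what a laboratory running many screens would like to know. It never sees the FDPs, but it records the size and level of each selection and can average them. However, the passage from (1) to (2) discards the covariance between the FDP and the level, and the user controls this covariance. By itself, (1) yields only $\mathrm{FDR}\le\sqrt{\mathbb E[\hat\alpha]}$, through the Cauchy–Schwarz inequality.

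This paper asks whether *the two numbers that enter the utility, size and level, suffice to bound the FDR, however the user trades them off*. We show that they do. The reason is unrelated to (1), and it applies to p-values as well. A user with a monotone utility does not pick a set when a larger one is offered at the same level. This maximality decouples the excess of false discoveries from the size of the set.

### B. Related Work

*1) Post-Hoc Levels:* Guarantees of the form (1) are developed in [6], [7], [8], and their Taylor interpretation appears in [9]. Vovk [10, Remark 4] gives an example in which (2) fails. He restores it by building different levels around a reference level fixed in advance, and notes that these may be unable to fall much below the reference. Ramdas [11, Sec. 8] obtains (1) for BH when the level is non-increasing in the p-values, and also observes that (2) can fail. Gao [12] proves $\mathbb E[\mathrm{FDP}\mid\hat\alpha]\le\hat\alpha$ when the level is chosen from masked data. Our bounds need no reference level, monotonicity of the level, or masking.

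*2) Simultaneous FDP Bounds:* The BH estimate is asymptotically conservative over thresholds bounded away from zero [13], and finite-sample envelopes are given in [14], [15], [16]. Integrating an envelope bounds the FDR in terms of a *deterministic* lower bound on the number of discoveries. Likewise, the FDR-linking theorem [17] uses a deterministic upper bound on the level. Our bounds involve only averages. They are false for arbitrary thresholds (Sec. VI-B), so they do not follow from an envelope alone.

*3) Probabilistic Tools:* We use the inequalities of Harris [18] and of van den Berg, Kesten and Reimer (BKR) [19], [20], [21]. Setting rejected p-values to zero is borrowed from leave-one-out proofs for BH; see, e.g., [22]. Our moment bounds use a line-crossing estimate of the type in [14], the urn representation of conformal ranks in [15], and Kingman's argument for queues [23].

### C. Main Contributions

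- **A square-root law for BH:** Under the independence assumption of [2], we bound the FDR at any data-dependent level by the mean level and the mean reciprocal size. Both coefficients are optimal (Theorem 1).
- **A finite-sample replacement for the Taylor approximation:** We prove the conformal version of the law and derive a corrected estimate that satisfies (2) for every monotone utility (Theorem 2). The order of the correction cannot be improved (Proposition 1).
- **The worst case of the uncorrected estimate:** For non-empty selections, the largest value of $\mathrm{FDR}/\mathbb E[\hat\alpha]$ is bounded by a constant when $m\ge n$. We find its exact asymptotics when $n/m\to\infty$ (Theorem 3).
- **Bounded losses:** The finite-sample upper bounds extend to risk-controlled selection (Theorem 4).

Secs. II and III fix the setting. Secs. IV and V state the results, Sec. VI constructs the lower bounds, and Sec. VII lists what remains open. The upper bounds are proved in the Appendix.

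## II. Problem Formulation

### A. Data and Error Rates

The pairs $(X_i,Y_i)$, $i=1,\ldots,n+m$, are i.i.d. The first $n$ form the calibration sample, and the responses of the other $m$ are hidden. Throughout, $\rho=m/(n+1)$. Given fixed thresholds $c_j$, test point $j$ is *null* when $H_j=\mathbb 1\{Y_{n+j}\le c_j\}$ equals one. For a selected set $\mathcal R\subseteq\{1,\ldots,m\}$, write

$$R=\max\{1,|\mathcal R|\},\qquad \mathrm{FDP}=\frac1R\sum_{j\in\mathcal R}H_j,\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}]. \tag{3}$$

### B. Post-Hoc Rules

Let $Q_1,\ldots,Q_m\in[0,\infty]$ be statistics whose small values favor selection, sorted as $Q_{(1)}\le\cdots\le Q_{(m)}$. The BH set $\mathcal R(a)$ at level $a$ consists of the indices of the $k(a)$ smallest statistics, where

$$k(a)=\max\{k: mQ_{(k)}\le ak\} \tag{4}$$

and $\max\varnothing=0$. Maximality in (4) ensures that no tie is split.

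A *post-hoc rule* is a random pair $(\mathcal R,\hat\alpha)$ with $\hat\alpha\in[0,1]$ such that $\mathcal R=\mathcal R(\hat\alpha)$ whenever $\hat\alpha<1$. The level may depend on anything, including the hidden responses. When $\hat\alpha=1$, the set is unrestricted.

## III. Preliminaries: PH-CS and Correlation Inequalities

### A. Conformal Statistics

Fix a score $S(x,y)\ge0$ that is non-increasing in $y$. Put $S_i=S(X_i,Y_i)$ and $\hat S_{n+j}=S(X_{n+j},c_j)$. The conformal p-variable and e-variable are

$$P_j=\frac{1+\sum_{i\le n}\mathbb 1\{S_i\ge\hat S_{n+j}\}}{n+1},\qquad E_j=\frac{(n+1)\hat S_{n+j}}{\sum_{i\le n}S_i+\hat S_{n+j}}, \tag{5}$$

with $0/0=0$ and with ties counted against selection. One has $\mathbb E[H_jE_j]\le1$ [3, Appendix B]. We take either $Q_j=P_j$ or $Q_j=1/E_j$. With the second choice, (4) is e-BH. Since $\sum_{i\le n}S_i\ge\hat S_{n+j}\sum_{i\le n}\mathbb 1\{S_i\ge\hat S_{n+j}\}$, both choices satisfy

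$$mQ_j\ge mP_j\ge\rho. \tag{6}$$

### B. Utility Maximization Gives a Post-Hoc Rule

PH-CS takes $Q_j=1/E_j$. It offers the sets $\mathcal R_k=\{j:Q_j\le Q_{(k)}\}$ at levels $\hat\alpha_k=\min\{1,mQ_{(k)}/k\}$, together with $\mathcal R_0=\varnothing$ at level $0$. The user maximizes a utility $U(r,\alpha)$ that is non-decreasing in the size $r$ and non-increasing in the level $\alpha$. Taking $Q_j=P_j$ gives the baseline called Naïve PH-CS in [3], where it is given no guarantee.

Resolve ties in the utility toward the larger index. If $k\ge1$ is chosen, then $\hat\alpha_l>\hat\alpha_k$ for all $l>k$. When $\hat\alpha_k<1$, this says that $\mathcal R_k=\mathcal R(\hat\alpha_k)$. Both methods are therefore post-hoc rules, even if the utility is chosen after seeing the data.

### C. Two Correlation Inequalities

*Harris inequality* [18]. If $f$ is a coordinatewise non-increasing function of independent real variables and $g$ is a non-decreasing one, then $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$ whenever these expectations exist.

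*BKR inequality* [19], [20], [21, Corollary 7]. Let $B_1,B_2$ be Borel events in a finite product of standard Borel probability spaces. An outcome belongs to $B_1\square B_2$ if there is a set $J$ of coordinates such that every outcome agreeing with it on $J$ lies in $B_1$, and every outcome agreeing with it off $J$ lies in $B_2$. Then $\mathbb P(B_1\square B_2)\le\mathbb P(B_1)\,\mathbb P(B_2)$.

## IV. The Square-Root Law

### A. Ordinary P-Values

The law is simplest for fixed hypotheses. In this subsection, $Q_j=p_j$ are ordinary p-values and the indicators $H_j$ are deterministic, with $m_0=\pi_0m$ nulls.

**Theorem 1 (BH at an arbitrary level).** *Assume that (i) each null p-value satisfies $\mathbb P(p_j\le x)\le x$ for all $x\ge0$; and (ii) the null p-values are mutually independent and jointly independent of the non-null p-values. Then, for every random level $\hat\alpha\in[0,1]$, the set $\mathcal R(\hat\alpha)$ satisfies*

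$$\sqrt{\mathrm{FDR}}\le\sqrt{\pi_0\,\mathbb E[\hat\alpha]}+\sqrt{\mathbb E[1/R]}. \tag{7}$$

*If the two terms on the right are multiplied by constants $\kappa_1$ and $\kappa_2$, the inequality remains true in general only if $\kappa_1\ge1$ and $\kappa_2\ge1$.*

*Proof:* Appendix B proves (7), and Sec. VI-A proves optimality.

Since $\inf_{t>0}\{(1+t)x+(1+1/t)y\}=(\sqrt x+\sqrt y)^2$, inequality (7) is equivalent to a family of linear bounds. One member is $\mathrm{FDR}\le2\,\mathbb E[\hat\alpha+1/R]$.

The difficulty is that a user can pick a small set precisely when the nulls look unusually significant. The proof introduces a statistic $\beta$ that does not depend on the user and yet lies between $1/R$ and a fixed multiple of the level for *every* non-empty BH set. This statistic decreases as the evidence strengthens, so it is negatively correlated with the excess of false discoveries.

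### B. Conformal Selection

**Theorem 2 (Conformal square-root law).** *In the setting of Secs. II and III-A, with either $Q_j=P_j$ or $Q_j=1/E_j$, every post-hoc rule satisfies*

$$\sqrt{\mathrm{FDR}}\le\sqrt{\mathbb E[\hat\alpha]}+\sqrt{3(1+\rho)\,\mathbb E[1/R]}. \tag{8}$$

*Proof:* Appendix C.

No moment condition is placed on the score. The Harris inequality no longer suffices here, because the hypotheses are random and a batch with more nulls has fewer non-nulls. We use instead that an excess of false discoveries is witnessed by the selected points, while the absence of a larger set at the same level is witnessed by the unselected points. The witnesses are disjoint, so the BKR inequality applies.

When $\mathbb E[1/R]$ is small, the leading correction in (8) has order $\sqrt{(1+\rho)\mathbb E[\hat\alpha]\mathbb E[1/R]}$. One of the utilities proposed in [3] attains this order.

**Proposition 1 (The correction is necessary).** *Let $n,m\to\infty$ with $\rho$ tending to any limit in $(0,\infty)$. There are data distributions and scores for which PH-CS with $U(r,\alpha)=r(1-\alpha)$ eventually satisfies*

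$$\mathrm{FDR}\ge\mathbb E[\hat\alpha]+\tfrac12\sqrt{(1+\rho)\,\mathbb E[\hat\alpha]\,\mathbb E[1/R]}.$$

*Proof:* Sec. VI-D.

### C. A Corrected Estimate

Fix $t>0$ in advance and replace each level on the path, including that of the empty set, by

$$\tilde\alpha_k=(1+t)\left(\hat\alpha_k+\frac{3(1+\rho)}{t\max\{1,|\mathcal R_k|\}}\right). \tag{9}$$

The user may maximize any monotone utility of the size and $\tilde\alpha_k$. If $l>k$ and $\hat\alpha_l\le\hat\alpha_k$, then $\tilde\alpha_l\le\tilde\alpha_k$, so the argument of Sec. III-B still gives a post-hoc rule. By Theorem 2, the reported value $\tilde\alpha$ satisfies $\mathrm{FDR}\le\mathbb E[\tilde\alpha]$ for all $n$ and $m$. This holds with p-variables too, whose levels are never larger by (6).

### D. Worst Case of the Uncorrected Estimate

Let $\Gamma(n,m)$ be the supremum of $\mathrm{FDR}/\mathbb E[\hat\alpha]$ over distributions, scores, thresholds, and post-hoc rules with $\mathcal R\ne\varnothing$ almost surely. We write $\Gamma^{\mathrm e}$ for $Q_j=1/E_j$ and $\Gamma^{\mathrm p}$ for $Q_j=P_j$.

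**Theorem 3 (Worst-case ratio).** *For all $n,m\ge1$ and both choices of statistics,*

$$\frac1{2\sqrt\rho}\le\Gamma(n,m)\le1+\sqrt{2+\frac2\rho}. \tag{10}$$

*Along any sequence $(n,m)$ with $\rho\to0$,*

$$\Gamma^{\mathrm e}(n,m)\sim\frac1{2\sqrt\rho},\qquad\Gamma^{\mathrm p}(n,m)\sim\frac1{\sqrt{2\rho}}. \tag{11}$$

*If empty selections are allowed, the supremum equals $n+1$.*

*Proof:* Appendix D gives the upper bounds, and Sec. VI-C gives the lower bounds.

Thus, when $m>n$, a user who always selects something understates the FDR by a factor of at most $3$ on average. Enlarging the calibration sample for a fixed batch makes the worst case grow without bound. In that regime, replacing p-variables by e-variables improves it by a factor of exactly $\sqrt2$ in the limit.

## V. Extension to Risk-Controlled Selection

Following [24] and [3, Sec. V], let $L_i=\mathcal L(X_i,Y_i)\in[0,1]$ be a loss, and set $H_j=L_{n+j}$ in (3). For a fixed positive function $s$, write $s_i=s(X_i)$ and define

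$$E_j^{\mathrm g}=\frac{(n+1)s_{n+j}}{\sum_{i\le n}L_is_i+s_{n+j}}. \tag{12}$$

Replacing the last $s_{n+j}$ in the denominator by $L_{n+j}s_{n+j}$ and using exchangeability shows that $\mathbb E[L_{n+j}E_j^{\mathrm g}]\le1$. Hence (12) is a risk-adjusted e-variable that does not depend on a level.

**Theorem 4 (Bounded losses).** *With $Q_j=1/E_j^{\mathrm g}$, inequality (8) and the upper bound in (10) hold for the generalized FDR.*

*Proof:* Appendix E.

## VI. Extremal Examples

### A. The Two Coefficients in Theorem 1

Let half of the p-values be uniform nulls, let the others equal zero, and fix the level $\alpha\in(0,1)$. Then $\mathrm{FDR}=\pi_0\alpha$ [22] and $R\ge m/2$. Letting $m\to\infty$ forces $\kappa_1\ge1$.

Next, take $0<a_1<\cdots<a_m=1$, and put $t_k=a_kk/m$ and $t_0=0$. Let there be one uniform null p-value, and let the non-null p-values be $t_2,\ldots,t_m$. When the null falls in $(t_{k-1},t_k]$, choose $\hat\alpha=a_k$. BH then rejects exactly $k$ hypotheses, including the null. As $a_1\to1$,

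$$\mathrm{FDR}=\mathbb E[1/R]\to\frac1m\sum_{k\le m}\frac1k,\qquad\text{while}\qquad\pi_0\mathbb E[\hat\alpha]\le\frac1m.$$

Letting $m\to\infty$ forces $\kappa_2\ge1$.

### B. Maximality Cannot Be Dropped

Take $m_0=m/2$ uniform nulls and set the other p-values to $4/m$. Fix $k\ge2$. If at least $k$ p-values are at most $2/m$, reject at the threshold $\tau=2/m$. Otherwise use $\tau=4/m$. In either case, report the usual estimate $\hat\alpha=m\tau/R$.

As $m\to\infty$, the probability of the first case tends to some $\eta>0$. In that case, $\mathrm{FDP}=1$, $\hat\alpha\le2/k$ and $1/R\le1/k$. In the second case, $\hat\alpha$ and $1/R$ are $O(1/m)$. In the limit, $\mathrm{FDR}\ge\eta$ while $\mathbb E[\hat\alpha+1/R]\le3\eta/k$. Since $k$ is arbitrary, no choice of constants makes (7) true for general thresholds.

### C. Lower Bounds in Theorem 3

Let $X$ be uniform on $[0,1]$, and take $Y=\mathbb 1\{X>q\}$, $c_j=0$ and $S(x,y)=s(x)\mathbb 1\{y\le0\}$. Let $K$ and $V$ count the nulls in the calibration sample and in the test batch. Select the whole batch at level $\hat\alpha=Q_{(m)}$, as prescribed by the constrained-size utility $(1-\alpha)\mathbb 1\{r\ge m\}$. Then $\mathrm{FDR}=q$.

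For e-variables, take $s=1$ on $[0,q]$ and $s=\Lambda>1$ elsewhere. Nulls have $mQ_j=\rho(1+K)$ and non-nulls have $mQ_j=\rho(1+K/\Lambda)$. Since $\mathbb P(V\ge1)\le mq$,

$$\mathbb E[\hat\alpha]\le\frac{1+n/\Lambda}{n+1}+mq^2.$$

Taking $q^2=1/(m(n+1))$ and $\Lambda\to\infty$ gives $\Gamma^{\mathrm e}\ge1/(2\sqrt\rho)$.

For p-variables, take $s(x)=2-x$ on $[0,q]$ and $s=3$ elsewhere. Non-nulls have $P_j=1/(n+1)$. For a null at $x$, the mean excess of $P_j$ over this value is at most $x$. Hence $\mathbb E[\hat\alpha]\le1/(n+1)+mq^2/2$, and $q^2=2/(m(n+1))$ gives $\Gamma^{\mathrm p}\ge1/\sqrt{2\rho}$.

Finally, allow empty selections. Let every point be null, with a Bernoulli$(1/2)$ score that depends only on $X$. Select the whole batch at level $1/(n+1)$ when all test scores are one and all calibration scores are zero. Otherwise report $(\varnothing,0)$. The ratio is then $n+1$.

### D. Proof of Proposition 1

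Use the e-variable model of Sec. VI-C with $q=1/10$ and $\Lambda=n$. Outside an event of exponentially small probability, $K\ge1$ and $1\le V\le m/2$. The user then compares the set of non-nulls, of utility $m-V-\rho(1+K/n)$, with the whole batch, of utility $m-\rho(1+K)$. The whole batch wins exactly when $V-\rho K\ge-\rho K/n$. Consequently,

$$\mathrm{FDP}-\hat\alpha=(V-\rho K)_+/m+O(1/m).$$

The variable $V-\rho K$ has mean $O(1)$ and is asymptotically normal, with variance asymptotic to $mq(1-q)(1+\rho)$. It follows that

$$\mathrm{FDR}-\mathbb E[\hat\alpha]\sim\sqrt{\frac{q(1-q)(1+\rho)}{2\pi m}},\qquad\mathbb E[\hat\alpha]\to\frac q2,\qquad m\,\mathbb E[1/R]\to\frac{2-q}{2(1-q)}.$$

The ratio of the first quantity to $\sqrt{(1+\rho)\mathbb E[\hat\alpha]\mathbb E[1/R]}$ tends to $(1-q)\sqrt{2/(\pi(2-q))}>0.52$. ∎

## VII. Conclusion

The average level reported by a post-hoc user need not bound the FDR, but it does so after a correction that involves only the average reciprocal size of the selection. The bound comes from independence and the maximality of BH sets, and it does not require e-variables.

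Several questions remain. The factor $3$ in (8) is not claimed to be optimal, and optimality of the two coefficients in (7) does not rule out a smaller cross term in a bound of another shape. We have not determined $\Gamma$ exactly at fixed $\rho$. Our proofs also use i.i.d. data and fixed thresholds, whereas [3] obtains (1) under exchangeability and allows data-dependent thresholds.

## Appendix

### A. A Deterministic Bound

Let $H_j\in[0,1]$, with $Q_j>0$ whenever $H_j>0$. For $J\subseteq\{1,\ldots,m\}$, put $N^J(v)=\sum_{j\in J}H_j\mathbb 1\{mQ_j\le v\}$. For $b,d>0$, define the additive and multiplicative overshoots

$$A_b^J=\sup_{v>0}\big(N^J(v)-bv\big)_+,\qquad M_d^J=\sup_{v>0}\left(\frac{N^J(v)-d}{v}-1\right)_+. \tag{13}$$

For these quantities and their linear combinations, we omit the superscript when $J=\{1,\ldots,m\}$. For $u>0$, let

$$\beta=\min\left\{1,\ \frac1u,\ \min_{1\le k\le m}\frac{\max\{1,mQ_{(k)}/u\}}{k}\right\}. \tag{14}$$

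The overshoots are non-increasing in each $Q_j$, and $\beta$ is non-decreasing. Let $\beta^J$ be the value of (14) after setting $Q_j=0$ for all $j\in J$.

**Lemma 1.** *Suppose that $a\in[0,1]$ and that $J=\mathcal R(a)$ is non-empty, of size $R$.*

*(i) The number $\beta$ lies between $1/R$ and $a/u$, and $\beta^J=\min\{1/R,\beta\}$.*

*(ii) Let $\varepsilon>0$, $u=d/\varepsilon$ and $Z^J=A^J_{1+\varepsilon}+uM_d^J$. For every $w$ between $1/R$ and $a/u$, the FDP of $J$ satisfies*

$$\mathrm{FDP}\le(1+\varepsilon)a+\frac dR+(Z^J-d)w. \tag{15}$$

*Proof:* (i) The term $k=R$ in (14) is at most $\max\{1/R,a/u\}$. The terms with $k\le R$ are at least $1/R$. By maximality in (4), those with $k>R$ exceed $a/u$. Also $1\ge1/R$ and $1/u\ge a/u$, which proves the first claim. Zeroing the coordinates in $J$ changes the terms with $k\le R$ to $1/k$ and leaves the others unchanged, which proves the second.

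(ii) Put $v=aR$, so that $\mathrm{FDP}=N^J(v)/R$. The bound $N^J(v)\le(1+\varepsilon)v+A^J_{1+\varepsilon}$ gives (15) for $w=1/R$. The bound $N^J(v)\le d+(1+M^J_d)v$ gives it for $w=a/u$, because $d/u=\varepsilon$. The right side of (15) is affine in $w$. ∎

### B. Proof of Theorem 1

We may assume $m_0\ge1$. Apply Appendix A to $Q_j=\pi_0p_j$ and $a=\pi_0\hat\alpha$, which leaves the BH set unchanged. Fix $t>0$, and set $\varepsilon=t$, $d=1+1/t$, $u=d/t$ and $Z=A_{1+t}+uM_d$.

**Step 1: A line-crossing bound.** The function $g(\theta)=\theta/(e^\theta-1)$ is convex with negative derivative, and $g(\theta)\ge1-\theta/2$. Write $b(\theta)=1/g(\theta)$. We claim that, for $\theta,z>0$,

$$\mathbb P\big(\exists v>0:N(v)\ge b(\theta)v+z\big)\le e^{-\theta z}. \tag{16}$$

By monotonicity, it suffices to treat uniform nulls and $v\le m_0$. For $v'<v$, the count $N(v')$ is binomial with parameters $N(v)$ and $v'/v$, given the counts at and above $v$. Hence, for $\ell>0$, the process $(1+\ell/v)^{N(v)}$ is a martingale as $v$ decreases from $m_0$. It starts below $e^\ell$.

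At a crossing point, put $y=\log(1+\ell/v)$. The logarithm of the martingale is then at least $\ell\,b(\theta)g(y)+zy$. Choose $\ell=-z/(b(\theta)g'(\theta))$. This convex function of $y$ is then minimized at $y=\theta$, with value $\ell+\theta z$. Doob's maximal inequality gives (16).

**Step 2: $\mathbb E[Z]\le d$.** Choose $\theta$ with $b(\theta)=1+t$. The bound $g(\theta)\ge1-\theta/2$ gives $1/\theta\le d/2$, so (16) yields $\mathbb E[A_{1+t}]\le d/2$. Next, $b'(\theta)=\int_0^1xe^{\theta x}\,dx\le e^\theta/2$. Using (16) with $z=d$,

$$\mathbb E[M_d]=\int_0^\infty\mathbb P\big(1+M_d>b(\theta)\big)\,b'(\theta)\,d\theta\le\frac1{2(d-1)}=\frac t2.$$

Thus $u\,\mathbb E[M_d]\le d/2$.

**Step 3: Decoupling.** Lemma 1 with $w=\beta$, together with $Z^J\le Z$, gives

$$\mathrm{FDP}\le(1+t)\pi_0\hat\alpha+d/R+(Z-d)\beta.$$

This also holds for an empty selection, since then $R=1\ge\beta$. Condition on the non-null p-values, which do not affect $Z$. The Harris inequality and Step 2 give $\mathbb E[(Z-d)\beta]\le0$. Taking expectations and minimizing over $t$ proves (7). ∎

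### C. Proof of Theorem 2

**Step 1: Decoupling by disjoint witnesses.** Let $Z^J$ be any fixed non-negative linear combination of the overshoots (13), and let $u>0$. We claim that every random set $J$ satisfies

$$\mathbb E[Z^J\beta^J]\le\mathbb E[Z]\,\mathbb E[\beta]. \tag{17}$$

Given the calibration sample $\mathcal D$, the pairs $(Q_j,H_j)$ are independent. Suppose that $Z^J>z$ and $\beta^J>y$. Then $Z>z$ however the pairs outside $J$ are changed, and $\beta>y$ however the pairs inside $J$ are changed. The outcome therefore lies in $\{Z>z\}\square\{\beta>y\}$. Applying the BKR inequality and integrating over $z,y>0$ gives

$$\mathbb E[Z^J\beta^J\mid\mathcal D]\le\mathbb E[Z\mid\mathcal D]\;\mathbb E[\beta\mid\mathcal D].$$

By (5), each $Q_j$ is non-decreasing in each calibration score. The first factor on the right is therefore a non-increasing function of the independent variables $S_1,\ldots,S_n$, and the second is non-decreasing. Both are bounded, by (6) and (14). The Harris inequality proves (17).

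**Step 2: Reduction to ranks.** Sort the true scores $S_1,\ldots,S_{n+m}$ in decreasing order, breaking ties at random. Let $G_k$ count the test scores preceded by exactly $k-1$ calibration scores. The vector $(G_1,\ldots,G_{n+1})$ is uniform over non-negative integer vectors with sum $m$. Each entry has mean $\rho$ and variance $\rho(1+\rho)n/(n+2)$. Put $T_k=G_1+\cdots+G_k$ and $T_0=0$.

A null has $S_{n+j}\ge\hat S_{n+j}$, so its true score is preceded by at most $(n+1)P_j-1$ calibration scores. By (6), $N(v)\le T_k$ for $k=\min\{\lfloor v/\rho\rfloor,n+1\}$. Therefore

$$A_b\le\max_{0\le k\le n+1}(T_k-b\rho k),\qquad M_d\le\max_{1\le k\le n+1}\left(\frac{T_k-d}{\rho k}-1\right)_+. \tag{18}$$

**Step 3: The additive overshoot.** Let $b=1+\varepsilon$ and $\xi_k=G_k-b\rho$. Define $W_0=0$ and $W_k=(W_{k-1}+\xi_k)_+$. By exchangeability, $W_k$ has the law of $\max_{0\le l\le k}(T_l-b\rho l)$. The term $l=n+1$ equals $-\varepsilon m<0$, so $W_n$ and $W_{n+1}$ have the same law.

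Write $W_n+\xi_{n+1}=W_{n+1}-D$, where $D\ge0$ and $DW_{n+1}=0$. Taking means gives $\mathbb E[D]=\varepsilon\rho$. Squaring and taking means gives

$$-2\,\mathbb E[W_n\xi_{n+1}]=\mathbb E[\xi_{n+1}^2]-\mathbb E[D^2]\le\operatorname{Var}(\xi_{n+1})\le\rho(1+\rho).$$

Given $G_{n+1}$, the vector $(G_1,\ldots,G_n)$ is distributed as the color counts of $m-G_{n+1}$ draws from a Pólya urn that starts with one ball of each of $n$ colors. These counts grow with the number of draws, and $W_n$ is non-decreasing in them. Thus $\mathbb E[W_n\mid G_{n+1}]$ is non-increasing, and $\mathbb E[W_n\xi_{n+1}]\le-\varepsilon\rho\,\mathbb E[W_n]$. We conclude that

$$\mathbb E[A_{1+\varepsilon}]\le\frac{1+\rho}{2\varepsilon}. \tag{19}$$

**Step 4: The multiplicative overshoot.** For an integer $\ell\ge0$, define the non-negative variables

$$F_k=\prod_{i=0}^{\ell}\frac{T_k-i}{\rho(k+i)},\qquad k=1,\ldots,n+1.$$

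Given $T_{k+1},\ldots,T_{n+1}$, the count $T_k$ is beta-binomial with parameters $(T_{k+1},k,1)$. Its factorial moment of order $\ell+1$ is $\frac{k}{k+\ell+1}\prod_{i=0}^\ell(T_{k+1}-i)$. Hence $F_k$ is a martingale as $k$ decreases, and $F_{n+1}\le1$. By Doob's inequality, $\Theta=\max_kF_k^{1/(\ell+1)}$ satisfies $\mathbb P(\Theta>y)\le y^{-\ell-1}$. The arithmetic–geometric mean inequality gives

$$T_k\le\ell+\Theta\rho(k+\ell/2).$$

Let $d>2(1+\rho)$ and $\ell=\lfloor d/(1+\rho)\rfloor\ge2$. Then $T_k-d\le\Theta\rho k+\rho\ell(\Theta/2-1)$, so the second maximum in (18) is at most $(\Theta-1)_++\frac\ell2(\Theta-2)_+$. Integrating the tail of $\Theta$ gives

$$\mathbb E[M_d]\le\frac1\ell+2^{-\ell-1}\le\frac1{\ell-1}\le\frac{1+\rho}{d-2(1+\rho)}. \tag{20}$$

**Step 5: Combining the bounds.** Fix $t>0$ and take

$$\varepsilon=t/2,\qquad d=3(1+\rho)(1+1/t),\qquad u=d/\varepsilon,\qquad Z^J=A^J_{1+\varepsilon}+uM^J_d.$$

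By (19) and (20), $\mathbb E[A_{1+\varepsilon}]\le d/3$ and $\mathbb E[M_d]\le t/3$. Hence $\mathbb E[Z]\le d$.

Let $J=\mathcal R$ if $\hat\alpha<1$, and $J=\varnothing$ otherwise. We claim that

$$\mathrm{FDP}\le(1+t)\hat\alpha+d/R+Z^J\beta^J-d\beta. \tag{21}$$

Suppose first that $J\ne\varnothing$. By Lemma 1(i), we may use (15) with $w=\beta^J$, so it remains to check that $d(\beta-\beta^J)\le\varepsilon\hat\alpha$. If $\beta>\beta^J$, then $\beta>1/R$. Lemma 1(i) then forces $\beta\le\hat\alpha/u$, that is, $d\beta\le\varepsilon\hat\alpha$.

If $\mathcal R=\varnothing$, then (21) follows from $\beta\le1=R$. If $\hat\alpha=1$, it follows from $\mathrm{FDP}\le1$ and $d\beta\le d/u=\varepsilon$.

By (17), $\mathbb E[Z^J\beta^J-d\beta]\le0$. Taking expectations in (21) and minimizing over $t$ proves (8). ∎

### D. Proof of Theorem 3

By (6), a non-empty selection has $\hat\alpha\ge1/(n+1)$. Thus $\mathrm{FDP}\le(n+1)\hat\alpha$ for every rule, which proves the upper bound when empty selections are allowed. From now on, $\mathcal R\ne\varnothing$.

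**Step 1: The finite-sample bound.** Take $u=\rho$, and define $J$ as in Step 5 above. If $\hat\alpha<1$, then (6) gives $\hat\alpha R\ge\rho$. By Lemma 1(i), $\beta^J=1/R$ and $\rho\beta\le\hat\alpha$. The last inequality also holds when $\hat\alpha=1$, by (14). In both cases,

$$\mathrm{FDP}\le(1+\varepsilon)\hat\alpha+A^J_{1+\varepsilon}\beta^J.$$

By (17) and (19),

$$\mathrm{FDR}\le\left(1+\varepsilon+\frac{1+\rho}{2\varepsilon\rho}\right)\mathbb E[\hat\alpha].$$

Minimizing over $\varepsilon$ gives the upper bound in (10).

**Step 2: A refinement for small $\rho$.** Fix $\kappa>0$, and set $C=\kappa/\sqrt\rho$ and $b=\sqrt C$. Assume that $\rho$ is small enough that $b>2$. Let $I$ be the set of nulls in $J$, and put $V=|I|$ and $v=\hat\alpha R$.

Zeroing $V$ coordinates shifts the order statistics by at most $V$ places. It follows from (14) that $1/\beta^I\le1/\beta+V$, and hence $\beta\le(1+V)\beta^I$. There are two cases.

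- If $\hat\alpha=1$ or $V\le2bv$, then $\mathrm{FDP}\le2b\hat\alpha\le C\hat\alpha-(C-2b)\rho\beta$.
- Otherwise, $V\ge1$ and $A_b^I\ge V/2$, so $\beta\le4A_b^I\beta^I$. Also $\beta^I\ge\beta^J=1/R$, so $\mathrm{FDP}\le C\hat\alpha+A_C^I\beta^I$.

In both cases,

$$\mathrm{FDP}\le C\hat\alpha-(C-2b)\rho\beta+\big(A_C^I+4C\rho A_b^I\big)\beta^I.$$

Apply (17) to the set $I$. Since $C^2\rho=\kappa^2$, we obtain $\Gamma\le C$ provided that

$$C\,\mathbb E[A_C]+4\kappa^2\,\mathbb E[A_b]\le\kappa^2(1-2/b). \tag{22}$$

As $\rho\to0$, inequality (19) gives $\mathbb E[A_b]=o(1)$ and $C\,\mathbb E[A_C]\le\frac12+o(1)$, uniformly over models. Thus (22) eventually holds whenever $\kappa>1/\sqrt2$. This proves the upper bound for $\Gamma^{\mathrm p}$ in (11).

**Step 3: The constant for e-variables.** Let $v_1\le v_2\le\cdots$ be the values of $mQ_j$ at the nulls, padded with $+\infty$. Then $A_C\le\sum_{l\ge1}(l-Cv_l)_+$. Since $(1-x)_+\le1/(4x)$,

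$$\mathbb E[(1-Cv_1)_+]\le\frac1{4Cm}\sum_{j=1}^m\mathbb E[H_jE_j]\le\frac1{4C}.$$

For $l\ge2$, the $l$th term is at most $l\,\mathbb 1\{T_k\ge l\}$, where $k=\min\{\lfloor l/(C\rho)\rfloor,n+1\}$. It vanishes if $k=0$. Otherwise, the bound $\mathbb E[F_k]\le1$ with $\ell=l-1$ gives

$$\mathbb P(T_k\ge l)\le\frac{(\rho(k+l))^l}{l!}\le\big(e(1/C+\rho)\big)^l.$$

These terms contribute $O(\rho)=o(1/C)$ in total. Hence $C\,\mathbb E[A_C]\le\frac14+o(1)$, and (22) eventually holds whenever $\kappa>1/2$. ∎

### E. Proof of Theorem 4

Here $mQ_j=\rho\big(1+\sum_{i\le n}L_is_i/s_{n+j}\big)\ge\rho$. Lemma 1 already allows $H_j\in[0,1]$, and the proof of (17) applies with calibration scores $L_is_i$. It remains to establish (19) and (20). For $\tau>0$, put

$$f(\tau)=\sum_{j\le m}L_{n+j}\mathbb 1\{s_{n+j}\ge\tau\},\qquad h(\tau)=\rho\Big(1+\sum_{i\le n}L_i\mathbb 1\{s_i\ge\tau\}\Big).$$

If $N(v)>0$, let $\tau$ be the smallest $s_{n+j}$ with $mQ_j\le v$. Then $N(v)\le f(\tau)$ and $v\ge h(\tau)$. Consequently,

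$$A_b\le\sup_\tau\big(f(\tau)-bh(\tau)\big)_+,\qquad M_d\le\sup_\tau\left(\frac{(f(\tau)-d)_+}{h(\tau)}-1\right)_+.$$

Both right sides are convex in the vector of test losses and, separately, in the vector of calibration losses. Replace each $L_i$ by a conditionally independent Bernoulli variable $B_i$ with mean $L_i$. Two applications of Jensen's inequality show that neither expectation decreases.

After this replacement, construct $T_k$ from the i.i.d. scores $B_is_i$. Then $h(\tau)=\rho k$ for an integer $k\in\{1,\ldots,n+1\}$, and $f(\tau)\le T_k$. The two suprema are therefore bounded by the maxima in (18), whose means were bounded in Steps 3 and 4 of Appendix C. Step 5 of Appendix C and Step 1 of Appendix D now apply without change. ∎
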